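# Imitation within a Markovian Environment: When Can a Population Learn the Best Action?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a single imitation rule can lead memoryless players to the best action whatever the aggregate shocks to payoffs. The state of nature follows a Markov chain, and each player observes a finite sample of current actions and payoffs. We find that, for a given set of feasible transitions, such a rule exists if and only if every state can repeat itself. In that case one explicit rule succeeds with probability one, for any number of actions with distinct average payoffs. For two actions we characterize all the rules that succeed. We also determine the smallest sample that is needed and the best possible order of convergence.

JEL Classification Numbers: C73, D83.

Keywords: Imitation, Social Learning, Aggregate Shocks, Markov Chains, Lock-in.

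## 1 Introduction

Imitation works well when payoff risk is idiosyncratic. Schlag (1998) shows that it is then enough to observe one other player and to copy her with a probability proportional to her payoff advantage. The population follows the replicator dynamics and converges to the best action.

Aggregate shocks change this conclusion. Ellison and Fudenberg (1993, 1995) study popularity weighting and word-of-mouth communication, and obtain efficient learning when the parameters of the rule suit the distribution of the shocks. Fudenberg and Harris (1992) and Mertikopoulos and Viossat (2016) study replicator dynamics with aggregate shocks in continuous time, where the long-run outcome depends on variances as well as means.

Rivas (2007) lets the state of nature follow a Markov chain and asks whether players who remember only their current strategy select the best action. Both rules that he examines can fail. One keeps playing both actions, while the replicator dynamics may lock in on the worse one. This leaves open whether the failure belongs to those rules or to memoryless learning itself.

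As an example, consider farmers who choose among crops. Yields depend on the weather, which is common and serially correlated, and on individual luck. Each year a farmer hears about a few other harvests and decides what to plant. She keeps no records and knows nothing about the weather process. Is there one piece of advice that leads the village to the best crop in every climate?

We answer this question for all imitation rules with finite samples. If every state of nature can repeat itself, the following advice works:

> Ask three other players. Keep your action unless the four of you are split two against two. If you are, apply proportional imitation to a member of the other pair.

The rule has no parameter to tune. For any number of actions with distinct average payoffs, it selects the best one almost surely. Conversely, if even one state cannot repeat itself, then every rule, whatever its sample size, fails for some payoffs and some probabilities on the feasible transitions.

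This dichotomy is our first contribution. Its proof has to deal with the correlation between the current shares and the next shock, which destroys the martingale arguments available for independent shocks. We use an induction over the faces of the simplex that controls all initial conditions at once.

Our second contribution is a characterization of the successful rules for two actions. With individual luck, a sample that contains a single user of a rare action must produce no net movement. Consequently four observations, counting one's own, are necessary, and with four the dynamics are unique up to speed. Without individual luck, as in Rivas (2007), three observations are necessary and sufficient.

Section 2 sets up the model and Section 3 describes the rules. Section 4 states the results. Section 5 gives two extensions and discusses related work, and Section 6 concludes. The proofs are in the Appendix.

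## 2 The Model

A continuum of players of measure one chooses among $K\ge2$ actions in periods $t=0,1,\dots$. The vector of shares $z(t)$ lies in the simplex $Z$, whose corners are $e_1,\dots,e_K$.

The state $s_t$ follows an irreducible Markov chain on a finite set $S$, with transition probabilities $\theta_{ss'}$ and stationary distribution $\mu$. Its *graph* is the set of pairs $(s,s')$ with $\theta_{ss'}>0$. Each state has a *profile* $P(s)=(P_1(s),\dots,P_K(s))$ of distributions on $[0,1]$. In state $s$, each user of action $i$ receives an independent draw from $P_i(s)$. We write $\pi_i(s)$ for its mean and
$$\bar\pi_i=\sum_s\mu_s\pi_i(s).$$

The chain and the profiles form an *environment*. An environment is

- *persistent* if $\theta_{ss}>0$ for every $s$;
- *independent* if $\theta_{ss'}=\mu_{s'}$ for all $s,s'$;
- *generic* if the numbers $\bar\pi_i$ are distinct;
- *noiseless* if every $P_i(s)$ is a point mass.

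Persistence places no lower bound on $\theta_{ss}$, so it allows both positive and negative serial correlation.

After payoffs are realized, each player observes $n$ pairs of action and payoff: her own and those of $n-1$ independently drawn players. An *imitation rule* is a Borel function that maps this sample to a lottery over the actions that appear in it. The lottery determines her next action. The rule may depend on the names of the actions, but not on the date or the environment.

As usual with a continuum, shares equal probabilities. Let $r_i(i_1,\dots,i_n;P)$ be the probability of choosing $i$ when the sampled actions are $i_1,\dots,i_n$, averaged over the sampled payoffs. Then
$$z(t+1)=F(z(t),P(s_t)),\qquad F_i(z,P)=\sum_{i_1,\dots,i_n}z_{i_1}\cdots z_{i_n}\,r_i(i_1,\dots,i_n;P).\tag{1}$$
We abbreviate $F(\cdot,P(s))$ to $F_s$. This map is a polynomial of degree at most $n$. It satisfies $z_i^n\le F_i\le nz_i$, so the set of actions in use never changes in finite time.

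**Definition 1.** A rule is *efficient* in an environment if, for every $z(0)$ and $s_0$, almost surely $z_j(t)\to0$ whenever some action $i$ has $z_i(0)>0$ and $\bar\pi_i>\bar\pi_j$.

A rule for $K$ actions contains a rule for each pair of actions. Hence negative results for two actions apply to every $K$: leave the other actions unused and give them payoffs that create no ties. In a generic environment, $i^*$ denotes the best action among those initially in use.

## 3 The Learning Rules

### 3.1 Proportional Imitation

A player with payoff $x$ observes one player with payoff $y$ and copies her with probability $(y-x)^+$. This gives the replicator dynamics
$$F_i=z_i\Big(1+\pi_i-\sum_jz_j\pi_j\Big).$$
Near $e_k$, the share of action $i$ is multiplied in each period by approximately $1+\pi_i-\pi_k$. Its fate therefore depends on the average of $\log(1+\pi_i-\pi_k)$, which can be negative although $\bar\pi_i>\bar\pi_k$. This is the lock-in found by Rivas (2007). The next two rules remove the bias in different ways.

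### 3.2 The Two-against-Two Rule

Let $n=4$. A player keeps her action unless exactly one of the three other players uses it and the remaining two share another action. In that case she compares her payoff $x$ with the payoff $y$ of the first of those two, and switches with probability $(y-x)^+$.

A user of $j$ meets such a split with action $i$ with probability $3z_jz_i^2$. Since $(y-x)^+-(x-y)^+=y-x$, the net flow from $j$ to $i$ is $3z_i^2z_j^2(\pi_i-\pi_j)$. Thus
$$F_i=z_i+3z_i^2\sum_jz_j^2(\pi_i-\pi_j).\tag{2}$$

### 3.3 Exponential Imitation

Let $n=3$. A member of the sample, possibly the player herself, is copied with probability $w(x;y,y')/3$. Here $x$ is that member's payoff, $y$ and $y'$ are the other two payoffs, and
$$w(x;y,y')=1+\tfrac12\Big(e^{(x-y)/2}+e^{(x-y')/2}\Big)-\cosh\frac{y-y'}2 .$$
The three weights add up to 3, and each is at least $1+e^{-1/2}-\cosh\frac12>0$. In a noiseless environment,
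$$F_i=z_i\gamma_i,\qquad \gamma_i=\sum_{j,k}z_jz_k\,w(\pi_i;\pi_j,\pi_k).\tag{3}$$

## 4 Results

### 4.1 When the Best Action Can Be Learned

Our main result is the following.

**Proposition 1.** *Let $\Gamma$ be the graph of an irreducible chain. There is an imitation rule that is efficient in every generic environment with graph $\Gamma$ if and only if $(s,s)\in\Gamma$ for every state $s$. More precisely:*

*(a) The Two-against-Two rule is efficient in every persistent generic environment. Almost surely, for every $z(0)$ and every action $j\ne i^*$ in use,*
$$\lim_{t\to\infty}t\,z_j(t)=\frac1{3(\bar\pi_{i^*}-\bar\pi_j)}.\tag{4}$$

*(b) If $(\sigma,\sigma)\notin\Gamma$ for some state $\sigma$, then every imitation rule is inefficient in some generic two-action environment with graph $\Gamma$. If the rule is efficient whenever the profile is constant, this environment can be chosen so that learning fails along every path of states starting at $\sigma$, for an interval of initial shares.*

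By (4), when all actions are in use the cumulative loss
$$\sum_{t<N}\sum_jz_j(t)(\bar\pi_{i^*}-\bar\pi_j)$$
is almost surely asymptotic to $\frac{K-1}3\log N$, whatever the environment. Part (b) applies even if a single transition is forbidden and all the others are feasible.

All our positive results for correlated shocks follow from one criterion. Let $Z_{ij}=\{z\in Z:z_iz_j>0\}$.

**Lemma 1.** *Consider a persistent generic environment. Suppose that for all $i\neq j$ there is a continuous function $V_{ij}:Z_{ij}\to\mathbb R$, called a score, with two properties.*

*(S1) For every $s$, the increment $V_{ij}(F_s(z))-V_{ij}(z)$ extends to a continuous function $g_{ij}(z,s)$ on $Z$, which equals $\pi_i(s)-\pi_j(s)$ at every corner.*

*(S2) If $\pi_i(s)>\pi_j(s)$, then the iterates $F_s^L$ satisfy*
$$\inf_{z\in Z_{ij}}\big[V_{ij}(F_s^L(z))-V_{ij}(z)\big]\to\infty\quad\text{as }L\to\infty.$$

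*Then, for every $s_0$, almost surely $V_{ij}(z(t))/t\to\bar\pi_i-\bar\pi_j$ for all $i\ne j$ and all $z(0)\in Z_{ij}$.*

For the Two-against-Two rule the score is $\frac13(1/z_j-1/z_i)$. Condition (S1) says that a nearly unanimous population keeps a correct account of cumulative payoff differences, although no individual does. Errors accumulate only while the population is divided. The task is therefore to show that it is divided in a vanishing fraction of periods.

The idea is as follows. By induction on the number of actions, the account is almost correct on average near the whole boundary of the simplex. Only a compact central region remains, and there the score is bounded. Consider a long run of one favorable state, with an ordinary past before it and an ordinary future after it. No trajectory can visit the central region both before and after such a run, because its score would have risen too much in between. These runs occur with positive frequency. Hence all the visits of a trajectory to the central region fall within a short interval.

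Part (b) has an algebraic source. A shock followed by the opposite shock should leave the account unchanged, but two nonlinear polynomials cannot be inverse to each other. The remaining error can outweigh a small payoff advantage. If the favorable state cannot repeat itself, no long run arrives to overcome it.

### 4.2 Which Rules Learn the Best Action

Let $K=2$. We now write $z$ and $F(z,P)$ for the current and next share of action 1, and $\Delta(P)$ for the mean of $P_1$ minus the mean of $P_2$. Let $\mathcal P$ be either the class of all profiles or the class of noiseless profiles.

**Definition 2.** A rule is *unbiased at 0* on $\mathcal P$ if there are $\alpha>0$ and an integer $p\ge1$, called the order, such that for every $P\in\mathcal P$, as $z\to0$,
$$F(z,P)=\begin{cases}e^{\alpha\Delta(P)}z+O(z^2)&\text{if }p=1,\\ z+\alpha\Delta(P)z^p+O(z^{p+1})&\text{if }p\ge2.\end{cases}$$
It is *unbiased at 1* if the same holds after exchanging the two actions, possibly with another constant and another order.

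**Proposition 2.** *For two actions and profiles in $\mathcal P$, the following are equivalent.*

1. *The rule is efficient in every persistent environment.*
2. *The rule is efficient in every independent environment with at most two states.*
3. *The rule is unbiased at 0 and at 1, and $F(z,P)-z$ has the sign of $\Delta(P)$ whenever $0<z<1$ and $\Delta(P)\ne0$.*

*If these conditions hold and $\mathcal P$ is the class of all profiles, both orders are at least 2.*

The last statement reflects a conflict between the two kinds of risk. Aggregate risk requires the growth factor of a rare action to be exponential in its mean payoff. Idiosyncratic risk makes that factor affine in the payoff distribution, because a rare action is seen only once in a sample. Only a constant factor meets both requirements.

Call a rule *universal* if it is efficient in every persistent generic environment. Call it *universal without noise* if it is efficient in every such environment that is noiseless.

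**Proposition 3.** *Let $K\ge2$.*

1. *The smallest sample size of a universal rule is $n=4$. On any pair of actions, every universal rule with $n=4$ induces*
$$F(z,P)=z+\alpha\Delta(P)z^2(1-z)^2\qquad\text{for some }\alpha\in(0,3].$$
*The Two-against-Two rule attains $\alpha=3$.*
2. *Take any universal rule and any persistent generic environment with two actions in use. The share of the worse action is almost surely asymptotic to $c\,t^{-1/(p-1)}$, for some $c>0$ and some integer $p\ge2$. Hence no sample size improves on the order $1/t$ in (4).*
3. *The smallest sample size of a rule that is universal without noise is $n=3$. Exponential Imitation is such a rule. In these environments it gives $t^{-1}\log z_j(t)\to-(\bar\pi_{i^*}-\bar\pi_j)/2$ almost surely, for every action $j$ in use.*

The table collects the sample sizes, which count the player's own observation and do not depend on $K$.

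| Class of generic environments | Smallest $n$ |
|---|---|
| One state (Schlag, 1998) | 2 |
| Persistent and noiseless | 3 |
| Persistent | 4 |
| Any given graph in which some state cannot repeat | No finite $n$ |

## 5 Discussion

### 5.1 Independent Shocks: Ellison and Fudenberg (1995)

Ellison and Fudenberg combine idiosyncratic noise with aggregate shocks that are independent over time. Their method of comparing the logarithm of a rare share with a random walk, which Rivas (2007) also uses, underlies the necessity part of Proposition 2. Under independence our rule needs no restriction on ties.

**Proposition 4.** *The Two-against-Two rule is efficient in every independent environment, generic or not.*

### 5.2 A Public Coin

Proposition 1(b) concerns rules that use only private randomization. Suppose instead that a fair coin is tossed publicly in every period, independently of everything else, and that players revise only after heads. The coin can create the runs that nature does not supply. Neither persistence nor the Markov property is then needed.

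**Proposition 5.** *Let $(s_t)$ be any stationary ergodic process on a finite set, and let the average payoffs be distinct. With a public coin, the Two-against-Two rule almost surely selects $i^*$, and (4) holds with twice the limit.*

### 5.3 Relation to Rustichini (1999) and Denisov and Walton (2020)

Known ways of avoiding lock-in give the learner more than a finite sample. Rustichini (1999) and Mertikopoulos and Viossat (2016) use cumulative payoffs. Tarrès and Vandekerkhove (2012) treat two actions with ergodic payoffs using step sizes that decrease with the date. Exponential Imitation is designed to reproduce the growth factors of exponential weighting at the corners.

The closest precedent for the squared shares in (2) is the bandit algorithm of Denisov and Walton (2020), whose learning rate is proportional to the squared probability of an action. Their learner stores a probability vector and faces independent rewards. Mei et al. (2024) prove almost sure convergence of the softmax gradient algorithm at any constant step size, also with independent rewards. Up to a scalar factor, the direction in (2) is the affine scaling direction of Dikin (1967); see also Mertikopoulos and Sandholm (2018). The new elements here are the convergence under correlated shocks, the exact condition on the chain, and the necessity of this form for imitation.

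Two further ideas are borrowed. The different effects of aggregate and idiosyncratic risk on growth are central to Robson (1996). Controlling a population near the boundary through its long-run behavior on the boundary is standard in ecology; see Schreiber, Benaïm and Atchadé (2011).

## 6 Conclusions

Aggregate shocks need not prevent memoryless players from learning. A single rule selects the best action whenever every state can repeat itself. Without a public signal, no rule can guarantee this on any other graph of transitions. With idiosyncratic noise, the guarantee has a cost: inferior actions must disappear slowly.

Two limitations remain. With correlated shocks and three or more actions, we have assumed that average payoffs are distinct, and we do not know whether this can be dropped. Also, our rates are asymptotic. The wait for a sufficiently long run of one state may be very long.

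## Appendix

### Proof of Lemma 1

We work with the stationary chain $(s_t)_{t\in\mathbb Z}$, which is ergodic. Every state has positive probability, so almost sure statements remain true conditionally on $s_0$.

Let $\phi(z)=1-\max_kz_k$, which vanishes exactly at the corners. By (S1) and compactness, for every $\eta>0$ there is $C>0$ such that
$$\big|g_{ij}(z,s)-(\pi_i(s)-\pi_j(s))\big|\le\eta+C\phi(z)\qquad\text{for all }z,s.\tag{5}$$
For a compact set $X\subseteq Z$ define
$$\Phi_N(X)=\max_{z(0)\in X}\frac1N\sum_{t=0}^{N-1}\phi(z(t)),$$
a function of $s_0,\dots,s_{N-1}$. By (5) and the ergodic theorem, it suffices to prove that $\Phi_N(Z)\to0$ almost surely.

We prove this for every face $X$ of $Z$, by induction on the size of its set of actions $I$. It is trivial if $|I|=1$. Let $|I|\ge2$, and let $\partial X$ be the union of the proper subfaces of $X$. By induction, $\Phi_N(\partial X)\to0$ almost surely, and hence in mean.

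By genericity there are $i,j\in I$ with $\delta=\bar\pi_i-\bar\pi_j>0$. Write $V=V_{ij}$ and $d=\pi_i-\pi_j$, and fix a state $s^*$ with $d(s^*)>0$. Take $C$ from (5) with $\eta=\delta/4$, and fix $0<\varepsilon<\delta/(8C)$.

**Step 1. Estimates outside a central region.** Choose $T$ with $E\,\Phi_T(\partial X)\le\varepsilon$. Let $Y_t$ be $\varepsilon$ plus the value of $\Phi_T(\partial X)$ at $(s_t,\dots,s_{t+T-1})$, and put
$$W_t=d(s_t)-\delta/4-CY_t.$$
Both sequences are bounded, stationary and ergodic. Moreover $Y_t\ge0$, $EY_t\le2\varepsilon$ and $EW_t\ge\delta/2$.

There are finitely many sequences of $T$ states, and the maps $F_s$ are uniformly continuous. Hence there is $\rho\in(0,1/K)$ such that, with
$$Q=\{z\in X:z_k\ge\rho\text{ for all }k\in I\},$$
every trajectory in $X$ satisfies
$$z(t)\notin Q\quad\Longrightarrow\quad\frac1T\sum_{r=0}^{T-1}\phi(z(t+r))\le Y_t.\tag{6}$$
The set $Q$ is a compact subset of $Z_{ij}$. Let $M=\max_Q|V|$.

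Suppose that $0\le u\le v$ and that $z(t)\notin Q$ for $u<t<v$. Since $0\le\phi\le1$, for each $r<T$ we have
$$\sum_{t=u}^{v-1}\phi(z(t))\le T-1+\sum_{t=u}^{v-1}\phi(z(t+r)).$$
Average over $r$, bound the term $t=u$ by 1, and apply (6) to the other terms. This gives
$$\sum_{t=u}^{v-1}\phi(z(t))\le T+\sum_{t=u}^{v-1}Y_t.\tag{7}$$
If the trajectory lies in $Z_{ij}$, then (5) and (7) give
$$V(z(v))-V(z(u))\ge\sum_{t=u}^{v-1}W_t-CT.\tag{8}$$

**Step 2. Barriers.** Consider the events
$$A^-=\Big\{\sum_{t=u}^{-T}W_t\ge-R_0\text{ for all }u\le-T\Big\},\qquad A^+=\Big\{\sum_{t=0}^{v-1}W_t\ge-R_0\text{ for all }v\ge0\Big\}.$$
The first depends only on the states at negative dates, and the second only on those at nonnegative dates. Since $EW_t>0$, the ergodic theorem in each direction of time shows that both probabilities tend to 1 as $R_0\to\infty$. Fix $R_0>0$ so that both exceed $\max\{3/4,\,1-\mu_{s^*}\}$, and put $R=R_0+T\|W_0\|_\infty$.

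Next use (S2) to choose $L$ such that
$$V(F_{s^*}^L(z))-V(z)>2M+2R+2CT\qquad\text{for all }z\in Z_{ij}.\tag{9}$$
Set $L'=L$. (A different $L'$ is used for Proposition 5.) Call a date $\tau$ a *barrier* if

- the maps applied in periods $\tau,\dots,\tau+L'-1$ compose to $F_{s^*}^L$;
- $\sum_{t=u}^{\tau-1}W_t\ge-R$ for all $u\le\tau$;
- $\sum_{t=\tau+L'}^{v-1}W_t\ge-R$ for all $v\ge\tau+L'$.

This property depends on the states alone. Date 0 is a barrier if $A^-$ occurs, $s_0=\dots=s_L=s^*$, and $A^+$ occurs for the sequence shifted by $L$. By the Markov property and persistence, this has probability
$$\Pr(A^-,\,s_0=s^*)\;\theta_{s^*s^*}^{\,L}\;\Pr(A^+\mid s_0=s^*)>0.$$

By the ergodic theorem, the number $B(m)$ of barriers in $[0,m)$ satisfies $B(m)/m\to\kappa$ almost surely, for some $\kappa>0$. Thus $\max_{m\le N}|B(m)-\kappa m|=o(N)$. It follows that the length $\ell_N$ of the longest interval in $[0,N)$ without a barrier is $o(N)$ almost surely.

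**Step 3. No trajectory visits $Q$ on both sides of a barrier.** Let $\tau\ge0$ be a barrier. Suppose that a trajectory visits $Q$ at some date not later than $\tau$ and at some date not earlier than $\tau+L'$. Such a trajectory lies in $Z_{ij}$. Let $u$ be its last visit of the first kind and $v$ its first visit of the second kind.

Apply (8) from $u$ to $\tau$, then (9), and then (8) from $\tau+L'$ to $v$. We obtain $V(z(v))-V(z(u))>2M$. This is impossible, because both points belong to $Q$.

**Step 4. Conclusion.** Take any trajectory in $X$. If it visits $Q$ during $[0,N)$, let $u$ and $v$ be its first and last such visits. By Step 3 there is no barrier in $[u,v-L']$, so $v-u\le\ell_N+L'$. Apply (7) from 0 to $u$ and from $v$ to $N$, and use $\phi\le1$ in between. Then
$$\sum_{t=0}^{N-1}\phi(z(t))\le2T+\ell_N+L'+\sum_{t=0}^{N-1}Y_t.$$
If there is no visit, the same bound follows directly from (7).

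The right side does not depend on $z(0)$. Therefore $\limsup_N\Phi_N(X)\le2\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence completes the induction. □

### Proof of Proposition 1(a)

Fix a state. Write $\|z\|^2=\sum_kz_k^2\in[1/K,1]$ and
$$a_i=3\sum_kz_k^2(\pi_i-\pi_k),$$
so that (2) reads $F_i=z_i(1+z_ia_i)$. We have $|a_i|\le3(1-z_i)^2$, and hence $1+z_ia_i\ge5/9$. For $z_i>0$,
$$\frac1{F_i}=\frac1{z_i}-a_i+\xi_i,\qquad \xi_i=\frac{z_ia_i^2}{1+z_ia_i}\in[0,\,2z_ia_i^2].$$
The score $V_{ij}=\frac13(1/z_j-1/z_i)$ therefore has increment
$$g_{ij}=\|z\|^2(\pi_i-\pi_j)+\tfrac13(\xi_j-\xi_i).\tag{10}$$
This is continuous on $Z$. At a corner $\|z\|=1$, and every $\xi_k$ vanishes because $z_k=0$ or $a_k=0$. Thus (S1) holds.

For (S2), let $\tilde\pi=\sum_kz_k^2\pi_k/\|z\|^2$. Then $a_k=3\|z\|^2(\pi_k-\tilde\pi)$ and $\sum_kz_k^2a_k=0$. One application of $F_s$ raises the mean payoff $\sum_kz_k\pi_k(s)$ by
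$$\sum_kz_k^2a_k(\pi_k-\tilde\pi)=\frac{\sum_kz_k^2a_k^2}{3\|z\|^2}\ge\frac{(z_ia_i)^2}3.$$
The mean payoff lies in $[0,1]$, so $\sum_t(z_ia_i)^2\le3$ along any run of the state $s$. For a run of length $L$, the Cauchy-Schwarz inequality gives
$$\sum_t\xi_i\le6\sum_t|z_ia_i|\le6\sqrt{3L}.$$
If $\pi_i(s)>\pi_j(s)$, then by (10) the run raises $V_{ij}$ by at least
$$\frac{L(\pi_i(s)-\pi_j(s))}K-2\sqrt{3L},$$
whatever the starting point. This proves (S2).

Lemma 1 now yields
$$\frac1t\Big(\frac1{z_j(t)}-\frac1{z_{i^*}(t)}\Big)\to3(\bar\pi_{i^*}-\bar\pi_j)>0$$
for every $j\ne i^*$ in use. Hence all these shares tend to zero, $z_{i^*}(t)\to1$, and (4) follows. □

### Proof of Proposition 1(b)

For $x\in[-\frac12,\frac12]$, consider the profile with payoffs in $\{0,1\}$ in which action 1 pays 1 with probability $\frac12+x$ and action 2 pays 1 with probability $\frac12$. Let $f_x(z)$ be the next share of action 1. By (1), $f_x(z)$ is a polynomial in $(x,z)$. Each $f_x$ fixes 0 and 1 and maps $(0,1)$ into itself.

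We may assume that the rule is efficient when the same $x\neq0$ is assigned to every state, since otherwise we are done. Then $f_x$ has no interior fixed point, and $f_x(z)-z$ has the sign of $x$ on $(0,1)$. By continuity, $f_0$ is the identity.

Write $f_\pm=f_{\pm1/2}$, $G=f_-\circ f_+$ and $H=f_+\circ f_-$. The polynomials $f_\pm$ fix 0 and 1 and differ from the identity, so they have degree at least 2. Thus $G$ has degree at least 4, and $G(z)-z$ has a constant nonzero sign for small $z>0$. Moreover, $f_+$ is strictly increasing near 0 and $H\circ f_+=f_+\circ G$. Hence, for some $\delta\in(0,1)$, one of two cases holds:
$$(+)\quad G(z)<z\ \text{ on }(0,\delta],\qquad\qquad(-)\quad H(z)>z\ \text{ on }(0,\delta].$$

**The environment.** Use the upper signs in case $(+)$ and the lower signs in case $(-)$. Call $s$ a successor if $(\sigma,s)\in\Gamma$. By assumption, $\sigma$ is not a successor. For a small $\varepsilon>0$, to be fixed below, assign

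- $x=\pm\frac12$ to $\sigma$;
- $x=\mp(\frac12-\varepsilon)$ to every successor;
- $x=0$ to all other states.

A shortest cycle through $\sigma$ contains exactly one successor, since a second one would give a shortcut. The sum of $x$ along this cycle is therefore $\pm\varepsilon$.

Let $U$ be any transition matrix with graph $\Gamma$. Let $U^0$ follow the cycle at the states on it and agree with $U$ elsewhere. The cycle is the only recurrent class of $U^0$. For $\eta\in(0,1)$ the matrix $(1-\eta)U^0+\eta U$ has graph $\Gamma$. As $\eta\to0$, its stationary distribution tends to the uniform distribution on the cycle. Given $\varepsilon$, we can therefore choose $\eta$ so that action 1 is strictly better in case $(+)$ and strictly worse in case $(-)$.

Between two consecutive visits to $\sigma$, the share is transformed by $f_\pm$ and then by one or more applications of $f_{\mp(1/2-\varepsilon)}$. Let $s_0=\sigma$.

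**Case $(+)$.** The compact set $G([0,\delta])$ lies in $[0,\delta)$. For small $\varepsilon$, the map $f_{-1/2+\varepsilon}\circ f_+$ therefore sends $[0,\delta]$ into itself. Further applications of $f_{-1/2+\varepsilon}$ only lower the share. If $z(0)\in(0,\delta]$, the share of the better action never exceeds $\max_{[0,\delta]}f_+<1$.

**Case $(-)$.** Choose $0<\delta'<\min\{\delta,\min_{[\delta,1]}H\}$. Then $H([\delta',1])$ is a compact subset of $(\delta',1]$. For small $\varepsilon$, the map $f_{1/2-\varepsilon}\circ f_-$ sends $[\delta',1]$ into itself. Further applications of $f_{1/2-\varepsilon}$ only raise the share. If $z(0)\in[\delta',1)$, the share of the worse action never falls below $\min_{[\delta',1]}f_->0$.

In both cases learning fails along every path. □

### Proof of Proposition 2

Define $\psi_1(z)=\log z$ and $\psi_p(z)=-z^{1-p}/(p-1)$ for $p\ge2$. Then $\psi_p'(z)=z^{-p}$, and $\psi_p(z)\to-\infty$ as $z\to0$. If
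$$F(z,P)=z+c(P)z^p+O(z^{p+1}),$$
then
$$\lim_{z\to0}\big[\psi_p(F(z,P))-\psi_p(z)\big]=h(P):=\begin{cases}\log(1+c(P))&\text{if }p=1,\\ c(P)&\text{if }p\ge2,\end{cases}\tag{11}$$
where $\log0=-\infty$. For $p\ge2$ this follows from the mean value theorem and $F(z,P)/z\to1$.

**1 implies 2.** Independent environments are persistent.

**3 implies 1.** If $\bar\pi_1=\bar\pi_2$ there is nothing to prove. Otherwise, let $(\alpha,p)$ and $(\beta,q)$ be the constants and orders at 0 and at 1, and put
$$V_{12}(z)=-V_{21}(z)=\frac{\psi_p(z)}\alpha-\frac{\psi_q(1-z)}\beta .$$
This is an increasing homeomorphism from $(0,1)$ onto $\mathbb R$. By (11), its increment tends to $\Delta(P)$ at both ends, which gives (S1).

If $\Delta(P)\ne0$, the extended increment has the sign of $\Delta(P)$ on all of $[0,1]$. It is therefore bounded away from zero, which gives (S2). By Lemma 1, almost surely
$$V_{12}(z(t))/t\to\bar\pi_1-\bar\pi_2,\tag{12}$$
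and the rule is efficient.

**2 implies 3.** Efficiency in one-state environments gives the sign condition: when $\Delta(P)\ne0$ there can be no interior fixed point, and the share must move toward the better action.

Let $p\ge1$ be the least integer for which the coefficient $c(P)$ of $z^p$ in $F(z,P)-z$ is nonzero for some $P\in\mathcal P$. Define $h$ by (11). We claim that, in every independent environment with at most two states,
$$E\Delta>0\ \Longrightarrow\ Eh\ge0,\qquad\qquad E\Delta<0\ \Longrightarrow\ Eh\le0.\tag{13}$$

Suppose that $Eh<0$. Choose finite numbers $\hat h(s)>h(P(s))$ with $E\hat h<0$. Choose $\delta>0$ so that the increment of $\psi_p$ in state $s$ is at most $\hat h(s)$ on $(0,\delta]$. The partial sums of $\hat h(s_t)$ tend to $-\infty$ almost surely. Hence, for some $R>0$, with positive probability they never exceed $R$.

Take $z(0)>0$ with $\psi_p(z(0))+R<\psi_p(\delta)$. On that event, $z(t)$ stays below $\delta$ by induction and tends to 0. Efficiency thus excludes $E\Delta>0$.

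Suppose next that $Eh>0$. On the event $z(t)\to0$, equation (11) and the law of large numbers give $\psi_p(z(t))/t\to Eh>0$ almost surely. This contradicts $\psi_p(z(t))\to-\infty$. The event therefore has probability zero, and efficiency excludes $E\Delta<0$. This proves (13).

Let $P^+$ and $P^-$ be the noiseless profiles with payoffs $(1,0)$ and $(0,1)$. Mixing any $P$ with a large weight on $P^+$ shows, by (13), that $h(P)$ is finite.

If $\Delta(P)>0$, mix $P$ and $P^-$ in the proportion $1:\Delta(P)$, so that $E\Delta=0$. Perturbing the weights in both directions and using (13) gives $Eh=0$. That is,
$$h(P)=-\Delta(P)\,h(P^-).$$
In the same way, $h(P)=\Delta(P)h(P^+)$ if $\Delta(P)<0$. If $\Delta(P)=0$, mixing $P$ with a vanishing weight on $P^+$, and then on $P^-$, gives $h(P)=0$.

In particular $h(P^+)=-h(P^-)$, so $h=\alpha\Delta$ with $\alpha=h(P^+)$. We have $\alpha\ge0$ by (13), and $\alpha\ne0$ by the choice of $p$. Hence the rule is unbiased at 0. The argument at 1 is symmetric.

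**The orders under idiosyncratic noise.** By (1), the coefficient of $z$ in $F(z,P)$ is the sum of $r_1$ over the samples with exactly one user of action 1. It is therefore affine in $P_1$. Let action 2 always pay 0, and let action 1 pay 1 with probability $x$ and 0 otherwise. Order 1 would make $e^{\alpha x}$ affine on $[0,1]$, which is false for $\alpha>0$. The same argument applies at 1. □

### Proof of Proposition 3

**Part 1.** Proposition 1(a) gives a universal rule with $n=4$. Conversely, restrict a universal rule to two actions. By Proposition 2, the polynomial $F(z,P)-z$ is divisible by $z^2(1-z)^2$, and it is nonzero when $\Delta(P)\neq0$. Its degree is at most $n$, so $n\ge4$.

If $n=4$, the quotient does not depend on $z$, and unbiasedness makes it $\alpha\Delta(P)$ with $\alpha>0$. Expand $F$ in the basis $z^m(1-z)^{4-m}$. The coefficient of $z^2(1-z)^2$ is $3+\alpha\Delta(P)$. By (1) it is a sum of six probabilities. Taking $\Delta(P)=1$ gives $\alpha\le3$.

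**Part 2.** Name the worse action 1. By (12), $\psi_p(z(t))/t\to\alpha(\bar\pi_1-\bar\pi_2)$, where $p\ge2$. Hence
$$z(t)\sim\big[(p-1)\,\alpha\,(\bar\pi_2-\bar\pi_1)\,t\big]^{-1/(p-1)}.$$

**Part 3.** If $n\le2$, then on any pair of actions $F(z,P)=z+c(P)z(1-z)$. If the rule were universal without noise, $c$ would not vanish identically, so both orders would equal 1. Proposition 2 would give $1+c=e^{\alpha\Delta}$ and $1-c=e^{-\beta\Delta}$, with $\alpha,\beta>0$. Then
$$e^{\alpha\Delta}+e^{-\beta\Delta}=2\qquad\text{for all }\Delta\in[-1,1],$$
which contradicts strict convexity.

For Exponential Imitation take $V_{ij}=2\log(z_i/z_j)$. By (3), its increment is $2\log(\gamma_i/\gamma_j)$, which is continuous on $Z$. At $e_k$ we have $\gamma_i=e^{(\pi_i-\pi_k)/2}$, so (S1) holds.

The weight $w$ is strictly increasing in its first argument. Hence the increment is positive on the compact set $Z$ whenever $\pi_i>\pi_j$, and (S2) holds. Lemma 1 gives efficiency and the stated rate. □

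### Proof of Proposition 4

Let $i$ have the highest average payoff among the actions in use, and let $j$ be a strictly worse action in use. We keep the notation of the proof of Proposition 1(a).

For $t\ge1$ the state $s_t$ is independent of the past, so the conditional mean of $a_i$ is
$$3\sum_kz_k^2(\bar\pi_i-\bar\pi_k)\ge0.$$
Thus $z_i(t)$ is a bounded submartingale from date 1 on, and it converges almost surely. Its increments $z_i^2a_i$ tend to zero. Since $\xi_i^2\le4z_i^2a_i^4\le108\,|z_i^2a_i|$, also $\xi_i\to0$.

By (10), the increment of $V_{ij}$ is at least
$$\|z(t)\|^2\big(\pi_i(s_t)-\pi_j(s_t)\big)-o(1).$$
The first term has conditional mean at least $(\bar\pi_i-\bar\pi_j)/K$. The strong law for bounded martingale differences gives $\liminf_tV_{ij}(z(t))/t>0$. Hence $z_j(t)\to0$. □

### Proof of Proposition 5

Discard the states of probability zero, and let $c_t\in\{0,1\}$ be the coin. The two-sided process $(s_t,c_t)$ is stationary and ergodic, being the product of an ergodic process and an independent i.i.d. one.

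Give the state $(s,c)$ the mean payoffs $c\,\pi_i(s)$. Its map is $F_s$ if $c=1$ and the identity if $c=0$. The scores of Proposition 1(a) satisfy (S1) and (S2) for these data, and all average payoffs are halved.

The proof of Lemma 1 used persistence and the Markov property only to show that date 0 is a barrier with positive probability. We now show this directly, with $(s^*,1)$ as the favorable state.

After choosing $R_0$ and $L$, choose $L'$ so large that, with probability above $3/4$, the state $s^*$ occurs at least $L$ times in $[0,L')$. Intersect this event with $A^-$ and with the shift of $A^+$ by $L'$. The intersection has probability above $1/4$, and it does not involve the coins in $[0,L')$.

Condition on all the states and all the other coins. On the intersection, with probability $2^{-L'}$ the coins in $[0,L')$ show heads exactly at the first $L$ occurrences of $s^*$. The maps in $[0,L')$ then compose to $F_{s^*}^L$, so date 0 is a barrier.

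The rest of the proof of Lemma 1 is unchanged and gives $V_{ij}(z(t))/t\to(\bar\pi_i-\bar\pi_j)/2$. The conclusion follows as in Proposition 1(a). □
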